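\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Her}{\mathrm{H}}
\newcommand{\C}{\mathscr{C}}
\newcommand{\D}{\mathscr{D}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The packing density of algebraic Hermitian rank-metric codes in large characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns Hermitian rank-metric codes of even minimum distance $d=2t+2$ that need not be linear. A linear code of $n\times n$ matrices has packing density $O(q^{-n-t^2})$. For arbitrary codes, the known linear programming bound gives only $O(q^{-t^2-1})$, whose exponent does not grow with $n$. We prove that a code described by a bounded number of polynomials of bounded degree, over $\F_q$ or a subfield of bounded index, has packing density $O(q^{-2(n-t)/3})$, provided that $n$ is fixed and the characteristic is large enough. The same holds for every code that fills a proportion larger than $q^{-c}$ of a set with such a description, for some $c>0$. If $d=2$, $n\le5$ and the polynomials are over $\F_q$, we obtain the Singleton-like bound for these codes up to a constant factor.
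\end{abstract}

\section{Introduction}\label{sec:1}

A rank-metric code is a set of matrices over a finite field, in which two matrices are far apart when their difference has large rank. Such codes were first studied by Delsarte \cite{Del}, and by Delsarte and Goethals \cite{DG} for alternating matrices. The Hermitian case was developed by Schmidt \cite{Sch}. There are no non-trivial perfect Hermitian codes \cite{Chi,Mus}, so one wants to know how densely balls can be packed in this space. Mushrraf \cite{Mus} studied this question for linear codes and found that the answer depends on the parity of the minimum distance. We consider it for non-linear codes.

Let $\Her_n(q^2)$ be the set of matrices $M\in\F_{q^2}^{n\times n}$ that are equal to their conjugate transpose $M^*$. It has $q^{n^2}$ elements.

\begin{definition}
A \textbf{$d$-code} is a subset $\C$ of $\Her_n(q^2)$ such that $\rk(M-M')\ge d$ for all distinct $M,M'\in\C$. If $\C$ has minimum distance $d$ and $t=\lfloor (d-1)/2\rfloor$, its \textbf{packing density} is
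\[
\D(\C)=\frac{|\C|\,B_t}{q^{n^2}},
\]
where $B_t$ is the number of matrices of rank at most $t$ in $\Her_n(q^2)$.
\end{definition}

The basic bounds are the following. We state the second one in a simplified form.

\begin{theorem}[{\cite[Theorems 1 and 2]{Sch}}]\label{thm:schmidt}
Let $\C\subseteq\Her_n(q^2)$ be a $d$-code, where $1\le d\le n$. If $\C$ is additive or $d$ is odd, then
\begin{equation}\label{eq:singleton}
|\C|\le q^{n(n-d+1)}.
\end{equation}
If $d$ is even, then $|\C|=O(q^{n(n-d+2)-1})$.
\end{theorem}

For $d=2t+2$ these give packing density $O(q^{-n-t^2})$ for additive codes and $O(q^{-t^2-1})$ in general. The two bounds differ by a factor of order $q^{n-1}$.

The Singleton-like bound \eqref{eq:singleton} does fail for non-additive codes of even distance. The constructions in \cite{ACE,CMP,GLSV,Sch} exceed it, but only by bounded factors. Upper bounds for $d=n$, where codes correspond to partial spreads of Hermitian polar spaces, are given in \cite{DKMS,ISX}. It is natural to ask how much of the gap can be filled by an algebraic construction. In related problems such constructions gain a power of $q$. For example, a subfield yields partial ovoids of $W(3,q)$ of order $q^{3/2}$ for suitable squares $q$ \cite{CDPS}. We therefore allow subfields in the next definition.

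\begin{definition}\label{def:alg}
Let $q=q_0^e$, and regard $\Her_n(q^2)$ as a vector space of dimension $en^2$ over $\F_{q_0}$. A set $Y\subseteq\Her_n(q^2)$ is \textbf{algebraic of complexity at most $\Delta$ over $\F_{q_0}$} if $Y=\varphi(X)$, where $X\subseteq\F_{q_0}^\Delta$ is the solution set of at most $\Delta$ polynomial equations of degree at most $\Delta$ over $\F_{q_0}$, and $\varphi\colon\F_{q_0}^\Delta\to\Her_n(q^2)$ is a polynomial map of degree at most $\Delta$.
\end{definition}

With auxiliary variables one can express finite unions, inequations, rational parametrizations, and conditions such as being a non-square. Linear codes are algebraic. So is the non-additive code of size $q^n+1$ in \cite[Theorem 6]{Sch} when it is built from a field. A similar restriction on degrees is used for ovoids in \cite{BD}.

Our main result says that an arbitrary code of even distance is sparse in every large algebraic set. For positive integers $m$ and $e$ put
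\[
\sigma(m,e)=
\begin{cases}
m & \text{if } e=1 \text{ and } m\le5,\\[1mm]
\dfrac{\lfloor 2em/3\rfloor+1}{e} & \text{otherwise}.
\end{cases}
\]
In all cases $\sigma(m,e)>2m/3$.

\begin{theorem}\label{thm:main}
For all positive integers $n,e,\Delta$ there are constants $p_0,C,c>0$ with the following property. Let $q=q_0^e$ be a power of a prime $p\ge p_0$, and let $Y\subseteq\Her_n(q^2)$ be algebraic of complexity at most $\Delta$ over $\F_{q_0}$. Let $t\ge0$ satisfy $2t+2\le n$, and put $m=n-t$. Then every $(2t+2)$-code $\C\subseteq\Her_n(q^2)$ satisfies
\[
|\C\cap Y|\le\max\bigl\{q^{-c}|Y|,\ C\,q^{m^2-\sigma(m,e)}\bigr\}.
\]
\end{theorem}

Taking $Y=\C$, we see that in large characteristic an algebraic code of bounded complexity and minimum distance $2t+2$ has packing density $O(q^{-2(n-t)/3})$. Thus the exponent grows linearly with $n$, as it does for linear codes. The theorem does not improve Theorem~\ref{thm:schmidt} for codes that are sparse in every algebraic set of bounded complexity. Its constants come from a compactness argument and are not explicit.

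The proof examines the tangent spaces of $Y$. If they meet the cone of matrices of rank one transversally in a rational point, then every dense subset of $Y$ contains two matrices at distance one. If they do not, a character sum shows that $Y$ has many normal vectors of low rank. In that case $Y$ can be shortened to a set of smaller matrices with smaller codimension, and we use induction.

Section~\ref{sec:2} contains the counting results. In Section~\ref{sec:3} we treat the two cases above and prove Theorem~\ref{thm:main}. The consequences for the packing density are drawn in Section~\ref{sec:4}.

\section{Bounds on the number of zeros and rational points}\label{sec:2}

Throughout, $q=q_0^e$ and $\Tr$ is the trace from $\F_q$ to $\F_{q_0}$. The formula
\[
\langle Q,M\rangle=\Tr(\tr(QM))
\]
defines a non-degenerate symmetric $\F_{q_0}$-bilinear form on $\Her_n(q^2)$. For a column vector $x$ we have $\langle Q,xx^*\rangle=\Tr(x^*Qx)$.

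Let $N$ be an $\F_{q_0}$-subspace of $\Her_n(q^2)$. A vector $x\in\F_{q^2}^n$ is a \emph{zero} of $N$ if $\langle Q,xx^*\rangle=0$ for all $Q\in N$. A zero $x$ is \emph{non-singular} if $x\ne0$ and $Qx\ne0$ for all non-zero $Q\in N$. The differential of the quadratic form $\langle Q,xx^*\rangle$ at $x$ is $y\mapsto\Tr(y^*Qx+x^*Qy)$, which vanishes only when $Qx=0$. So a zero $x\neq0$ is non-singular exactly when the quadratic forms given by a basis of $N$ have independent differentials at $x$.

We start by showing that such zeros exist when $N$ has few matrices of each rank. The count is of the kind used in the circle method; compare \cite{Bir}.

\begin{lemma}\label{lem:zero}
Let $n,e\ge1$ and $C_0\ge1$, and let $q_0$ be large enough in terms of these. Let $N$ be an $\F_{q_0}$-subspace of $\Her_n(q^2)$, with $a_r$ matrices of rank $r$. Suppose that one of the following holds:
\begin{itemize}
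\item[(a)] $a_r\le C_0\,q^{2r/3}$ for all $r\ge1$;
\item[(b)] $e=1$, $\dim N\le4$, and $a_r\le C_0\,q^{r-1}$ for all $r\ge1$.
\end{itemize}
Then $N$ has a non-singular zero.
\end{lemma}

\begin{proof}
If $N=0$, any non-zero vector will do, so let $N\ne0$. Let $\chi$ be a non-trivial additive character of $\F_{q_0}$. For $\lambda\in\F_q^*$ we have
\[
\sum_{u\in\F_{q^2}}\chi(\Tr(\lambda u^{q+1}))=1+(q+1)\sum_{v\in\F_q^*}\chi(\Tr(v))=-q.
\]
For an $\F_{q^2}$-subspace $L$ of $\F_{q^2}^n$, let $z(L)$ be the number of zeros of $N$ in $L$. Hermitian forms can be diagonalized, so orthogonality of characters gives
\begin{equation}\label{eq:zL}
z(L)=\frac1{|N|}\sum_{Q'\in N}\sum_{x\in L}\chi(\Tr(x^*Q'x))
=\frac{q^{2\dim L}}{|N|}\sum_{Q'\in N}(-q)^{-\rk(Q'|_L)},
\end{equation}
where $Q'|_L$ is the restriction of the Hermitian form $Q'$ to $L$. Under either hypothesis it follows that
\begin{equation}\label{eq:allzeros}
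z(\F_{q^2}^n)=\frac{q^{2n}}{|N|}\bigl(1+O(q^{-1/3})\bigr).
\end{equation}

Every singular zero, including $x=0$, lies in $\ker Q$ for at least $q_0-1$ non-zero matrices $Q\in N$. If $\rk Q=r$ and $\rk Q'=\rho$, then $\ker Q$ has codimension $r$, and so $Q'|_{\ker Q}$ has rank at least $\max\{0,\rho-2r\}$. By \eqref{eq:zL}, the number of singular zeros is at most
\begin{equation}\label{eq:singular}
\frac1{q_0-1}\sum_{0\ne Q\in N}z(\ker Q)
\le\frac1{q_0-1}\cdot\frac{q^{2n}}{|N|}\sum_{r=1}^n\sum_{\rho=0}^n a_ra_\rho\,q^{-\max\{2r,\rho\}}.
\end{equation}
We claim that each term of the double sum is at most $C_0^2$. In case (a) this follows from
\[
\tfrac23r+\tfrac23\rho=\tfrac13(2r)+\tfrac23\rho\le\max\{2r,\rho\}.
\]
In case (b) it is clear for $\rho=0$. If $\rho\ge1$ and $r\le2$, then $a_ra_\rho\le C_0^2q^{r+\rho-2}\le C_0^2q^{\rho}$. If $r\ge3$, then $a_ra_\rho\le C_0q^{r-1}q^4\le C_0q^{2r}$.

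Hence \eqref{eq:singular} is smaller than \eqref{eq:allzeros} when $q_0$ is large.
\end{proof}

To obtain bounds that are uniform in $q$ we pass to an ultraproduct, as in \cite{Tao}. Fix $e$, a sequence of prime powers $q_{0,i}$ whose characteristics tend to infinity, and a non-principal ultrafilter on the indices $i$. Put $q_i=q_{0,i}^e$. Let $k$ and $K$ be the ultraproducts of the fields $\F_{q_{0,i}}$ and $\F_{q_i^2}$. They have characteristic zero, and $[K:k]=2e$. We write $\Her_n$ for the space of Hermitian matrices over $K$. We regard $\Her_n$ and $K^n$ as affine spaces over $k$, of dimensions $en^2$ and $2en$. The form $\langle\cdot,\cdot\rangle$ and the notion of a non-singular zero carry over.

A set $A$ is \emph{internal} if it is an ultraproduct of finite sets $A_i$. We drop the index $i$. Thus an estimate involving $|A|$ and $q_0$ is an estimate for $|A_i|$ and $q_{0,i}$ that holds for almost all $i$, with constants independent of $i$. We put
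\[
\delta(A)=\lim\frac{\log|A|}{\log q_0},
\]
the limit being taken along the ultrafilter, and $\delta(\emptyset)=-\infty$.

A \emph{variety} is a reduced locally closed subvariety of an affine space over $k$, possibly reducible. All morphisms are defined over $k$. We use two standard facts. An irreducible variety with a smooth rational point is geometrically irreducible. In characteristic zero, a dominant morphism of irreducible varieties is smooth on a non-empty open subset of its source.

\begin{theorem}[Lang--Weil \cite{LW}]\label{thm:LW}
Every variety $X$ satisfies $|X(k)|=O(q_0^{\dim X})$. If $X$ is geometrically irreducible, then
\[
|X(k)|=q_0^{\dim X}\bigl(1+O(q_0^{-1/2})\bigr).
\]
The constants depend only on the number of variables and on the number and degrees of the polynomials defining $X$. In particular, they are uniform over the fibres of a morphism.
\end{theorem}

This form of the theorem follows from the usual one, because dimension and geometric irreducibility are first-order conditions on the coefficients of the defining polynomials; see \cite{CDM,Tao}.

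Every internal set $A\subseteq X(k)$ therefore has $\delta(A)\le\dim X$. We say that $A$ is \emph{full} in $X$ if $A\ne\emptyset$ and $\delta(A)=\dim X$.

\begin{lemma}\label{lem:full}
\begin{itemize}
\item[(i)] If $A$ is full in $X$, then $X$ contains a smooth geometrically irreducible variety $X'$ of the same dimension, such that $A\cap X''(k)$ is full in $X''$ for every non-empty open $X''\subseteq X'$.
\item[(ii)] Let $W\to X$ be smooth of relative dimension $b$. Every fibre over a point of $X(k)$ has either no rational points or at least $q_0^b/2$ of them.
\item[(iii)] Let $\psi\colon X\to G$ be a dominant morphism of geometrically irreducible varieties, with geometrically irreducible generic fibre. For every internal $B\subseteq G(k)$,
\[
q_0^{-\dim X}\,|\{x\in X(k):\psi(x)\in B\}|=q_0^{-\dim G}\,|B|+O(q_0^{-1/2}).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Choose an irreducible component of $X$ whose intersection with $A$ has $\delta=\dim X$, and let $X'$ be its smooth locus. By Theorem~\ref{thm:LW}, removing a proper closed subset does not affect fullness. In particular, $X'$ has a rational point, so it is geometrically irreducible.

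(ii) The component of the fibre through a rational point is geometrically irreducible of dimension $b$. Apply Theorem~\ref{thm:LW}.

(iii) Over a non-empty open set $G_0\subseteq G$, all fibres are geometrically irreducible of dimension $\dim X-\dim G$, and Theorem~\ref{thm:LW} applies to each of them. The complement of $G_0$ and its preimage are proper closed subsets, so they contribute $O(q_0^{-1})$ to the two sides.
\end{proof}

The next proposition says that every full set spans many edges of a symmetric algebraic graph, provided that each vertex has a loop which is a smooth point of the variety of edges. Its proof combines the stabilization of chains in an algebraic relation, as in \cite[Section IV.4]{Kol}, with a spectral argument in the spirit of Tao's algebraic regularity lemma \cite{Tao}.

\begin{proposition}\label{prop:rec}
Let $Z$ and $R$ be smooth geometrically irreducible varieties, and let $\pi_1,\pi_2\colon R\to Z$ be smooth morphisms. Suppose that there are an involution $\tau$ of $R$ and a morphism $\iota\colon Z\to R$ with
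\[
\pi_1\circ\tau=\pi_2,\qquad \pi_1\circ\iota=\pi_2\circ\iota=\mathrm{id}_Z.
\]
If $A$ is full in $Z$, then $\{w\in R(k):\pi_1(w),\pi_2(w)\in A\}$ is full in $R$.
\end{proposition}

\begin{proof}
Put $b=\dim R-\dim Z$. The generic fibre of $\pi_1$ is smooth and irreducible, and $\iota$ gives it a rational point over $k(Z)$. Hence it is geometrically irreducible. For $j\ge1$ let
\[
X_j=\{(w_1,\dots,w_j)\in R^j:\ \pi_2(w_l)=\pi_1(w_{l+1})\text{ for }1\le l<j\}.
\]
The projection $X_{j+1}\to X_j$ is the base change of $\pi_1$ along the smooth morphism $X_j\to Z$ given by $\pi_2(w_j)$. So it is smooth, with geometrically irreducible generic fibre. By induction, $X_j$ is smooth and geometrically irreducible of dimension $\dim Z+jb$.

Let $\varepsilon_j\colon X_j\to Z\times Z$ send a chain to its endpoints $(\pi_1(w_1),\pi_2(w_j))$, and put
\[
\mu_j=q_0^{-\dim X_j}\,|\{x\in X_j(k):\varepsilon_j(x)\in A\times A\}|.
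\]
We have to prove that $\mu_1\ge q_0^{-o(1)}$. We first show that there is a $j_0$ such that
\begin{equation}\label{eq:stable}
\mu_{j+1}=\mu_j+O(q_0^{-1/2})\qquad\text{for each fixed } j\ge j_0.
\end{equation}

Appending the loop $\iota(\pi_2(w_j))$ to a chain embeds $X_j$ as a closed subvariety of $X_{j+1}$ and does not change the endpoints. The closures of the images of the maps $\varepsilon_j$ therefore form an increasing sequence of irreducible subvarieties of $Z\times Z$. For large $j$ they are all equal, say to $S$. For such $j$ let $F_j$ be the algebraic closure of $k(S)$ in $k(X_j)$. It is a finite extension of $k(S)$.

Let $\mathcal O$ be the local ring of $X_{j+1}$ at the generic point of $X_j$. It contains $k(S)$, because $X_j$ dominates $S$. It is integrally closed, because $X_{j+1}$ is smooth. Hence it contains $F_{j+1}$, and the residue map $\mathcal O\to k(X_j)$ embeds $F_{j+1}$ in $F_j$ over $k(S)$. The degrees $[F_j:k(S)]$ are thus non-increasing. So there is a $j_0$ such that the fields $F_j$ with $j\ge j_0$ are all isomorphic over $k(S)$.

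Let $G\to S$ be a morphism of irreducible varieties that realizes this field extension. For $j\ge j_0$, the restriction of $\varepsilon_j$ to a non-empty open subset of $X_j$ factors through a dominant morphism to $G$. Its generic fibre is geometrically irreducible, because $F_j$ is algebraically closed in $k(X_j)$. Let $B$ be the preimage of $A\times A$ in $G(k)$. Lemma~\ref{lem:full}(iii) gives $\mu_j=q_0^{-\dim G}|B|+O(q_0^{-1/2})$, and \eqref{eq:stable} follows.

We now work in the finite fields. For real functions on $Z(\F_{q_0})$ define
\[
(f,g)=q_0^{-\dim Z}\sum_z f(z)g(z),\qquad
(Tf)(z)=q_0^{-b}\sum_{w:\ \pi_1(w)=z}f(\pi_2(w)).
\]
The operator $T$ is symmetric, because $\tau$ exchanges $\pi_1$ and $\pi_2$. Its row sums are $O(1)$, so its eigenvalues are $O(1)$. Let $f$ be the indicator function of $A$, and let $\nu$ be the spectral measure of $T$ with respect to $f$. The total mass of $\nu$ is $\alpha=q_0^{-\dim Z}|A|=O(1)$, and
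\[
\mu_j=(f,T^jf)=\int u^j\,d\nu(u).
\]
Fix an even $j\ge\max\{j_0,2\}$. By \eqref{eq:stable},
\[
\int u^j(1-u)^2\,d\nu(u)=\mu_j-2\mu_{j+1}+\mu_{j+2}=O(q_0^{-1/2}).
\]
On the support of $\nu$ we have $|u(1-u)|^j=O(u^j(1-u)^2)$. H\"older's inequality then gives
\[
|\mu_1-\mu_2|\le\int|u(1-u)|\,d\nu(u)=O(q_0^{-1/(2j)}).
\]
The fibre of $\pi_1$ over a rational point $z$ contains $\iota(z)$, so $T1\ge1/2$ by Lemma~\ref{lem:full}(ii). By the Cauchy--Schwarz inequality,
\[
\mu_2=(Tf,Tf)\ge\frac{(Tf,1)^2}{(1,1)}=\frac{(f,T1)^2}{(1,1)}\ge\frac{\alpha^2}{4\,(1,1)}.
\]
Since $(1,1)=O(1)$ and $\alpha\ge q_0^{-o(1)}$, we conclude that $\mu_1\ge q_0^{-o(1)}$.
\end{proof}

In the next section we apply these results to varieties of Hermitian matrices.

\section{Codes on algebraic varieties}\label{sec:3}

One might hope to apply \eqref{eq:singleton} directly to a tangent space of an algebraic code. This fails, because the tangent space need not be a code. For example, let $q\equiv1\pmod6$, let $\theta\in\F_{q^2}$ be a square root of a non-square of $\F_q$, and consider
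\[
M(u,v)=\begin{pmatrix}u & u^2/2+\theta v\\ u^2/2-\theta v & u^3/3\end{pmatrix},\qquad u,v\in\F_q.
\]
Then
\[
\det\bigl(M(u,v)-M(u',v')\bigr)=\tfrac1{12}(u-u')^4+\theta^2(v-v')^2.
\]
As $-3$ is a square in $\F_q$, this vanishes only if $(u,v)=(u',v')$. So these matrices form a $2$-code, although $\partial M/\partial u$ has rank one everywhere. This is why we need non-singular zeros.

We return to the ultraproduct. A subset of $\Her_n(k)$ is called a $2$-code if no two of its elements differ by a matrix of rank one.

In the next two lemmas, $Y\subseteq\Her_n$ is a smooth geometrically irreducible variety of codimension $s$, of the form
\begin{equation}\label{eq:local}
Y=\{M\in\Omega:P_1(M)=\dots=P_s(M)=0\}.
\end{equation}
Here $\Omega\subseteq\Her_n$ is open, and the polynomials $P_l$ have independent differentials at every point of $Y$. Every smooth irreducible subvariety of $\Her_n$ has a non-empty open subset of this form. Define $Q_l(M)\in\Her_n$ by $dP_l|_M=\langle Q_l(M),\cdot\,\rangle$. The \emph{normal space} of $Y$ at $M$ is
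\[
N_M=\operatorname{span}\{Q_1(M),\dots,Q_s(M)\}.
\]
For $M\in Y(k)$ it is a $k$-subspace of $\Her_n(k)$. We call $M$ \emph{regular} if $N_M$ has a non-singular zero in $K^n$.

We first deal with the regular points.

\begin{lemma}\label{lem:regular}
If $A$ is full in $Y$ and consists of regular points, then $A$ is not a $2$-code.
\end{lemma}

\begin{proof}
For $1\le l\le s$ define a polynomial on $\Her_n\times\mathbb A^1\times K^n$ by
\[
G_l(M,\lambda,y)=\frac{P_l(M+\lambda yy^*)-P_l(M)}{\lambda}.
\]
It satisfies $G_l(M,0,y)=\langle Q_l(M),yy^*\rangle$, and it is invariant under the involution
\[
\tau_0(M,\lambda,y)=(M+\lambda yy^*,\,-\lambda,\,y).
\]
Let $J(M,\lambda,y)$ be the Jacobian matrix of $(G_1,\dots,G_s)$ with respect to the $2en$ coordinates of $y$.

We begin with the vertices of the graph to which Proposition~\ref{prop:rec} will be applied. Let $Z^+$ be the variety of pairs $(M,x)\in Y\times K^n$ such that
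\[
x\ne0,\qquad G_l(M,0,x)=0\ \text{ for all } l,\qquad \rk J(M,0,x)=s.
\]
By the Jacobian criterion, $Z^+\to Y$ is smooth of relative dimension $2en-s$. The rational points of the fibre over $M\in Y(k)$ are the non-singular zeros of $N_M$. By Lemma~\ref{lem:full}(ii), the set of rational points lying over $A$ is full in $Z^+$. Choose a connected component $Z$ of $Z^+$ such that
\[
\tilde A=\{(M,x)\in Z(k):M\in A\}
\]
is full in $Z$. Then $Z$ is smooth and geometrically irreducible.

Next we define the edges. Let $E$ be the variety of triples $\eta=(M,\lambda,y)\in Y\times\mathbb A^1\times K^n$ such that
\[
M+\lambda yy^*\in\Omega,\qquad G_l(\eta)=0\ \text{ for all } l,\qquad \rk J(\eta)=\rk J(\tau_0\eta)=s.
\]
On $E$ we have $P_l(M+\lambda yy^*)=P_l(M)+\lambda G_l(\eta)=0$. Hence $M+\lambda yy^*\in Y$, and $\tau_0$ preserves $E$. The projection $E\to Y\times\mathbb A^1$ is smooth by the Jacobian criterion. So both maps $E\to Y$, given by $M$ and by $M+\lambda yy^*$, are smooth. Using them we form
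\[
R^+=Z\times_YE\times_YZ.
\]
Its points are the triples $\bigl((M,x),(M,\lambda,y),(M',x')\bigr)$ with $M'=M+\lambda yy^*$. The two projections $\pi_1,\pi_2\colon R^+\to Z$ are smooth, and they are exchanged by the involution $\tau(z,\eta,z')=(z',\tau_0\eta,z)$. The morphism
\[
\iota(M,x)=\bigl((M,x),(M,0,x),(M,x)\bigr)
\]
is a section of both, and $\tau$ fixes its image pointwise.

Let $R$ be the connected component of $R^+$ containing $\iota(Z)$. It is smooth, geometrically irreducible and stable under $\tau$. By Proposition~\ref{prop:rec}, the set of $w\in R(k)$ with $\pi_1(w),\pi_2(w)\in\tilde A$ is full in $R$.

The morphism $\lambda\colon R\to\mathbb A^1$ is smooth, so it is not constant. Moreover $y\ne0$ on $\iota(Z)$. Hence the points with $\lambda=0$ or $y=0$ form a proper closed subset of $R$, which cannot contain a full set. We obtain $M,M'\in A$ with $M'-M=\lambda yy^*$ of rank one.
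\end{proof}

For $1\le r\le n$, let $\mathcal N_r$ be the variety of pairs $(M,Q)$ with $M\in Y$, $Q\in N_M$ and $\rk Q=r$. The last condition means that all $k$-coordinates of all minors of order $r+1$ vanish, and that some $k$-coordinate of a minor of order $r$ does not.

The next lemma shortens a variety that has many normal vectors of rank $r$. It rests on the classical fact that conormal varieties are isotropic, which also underlies projective duality \cite{Kle}.

\begin{lemma}\label{lem:short}
Let $W\subseteq\mathcal N_r$ be an irreducible variety that is smooth over $Y$, of relative dimension $b$. Let $A$ be a $2$-code that is full in $Y$ and contained in the image of $W(k)$. Then there are a variety $Y'\subseteq\Her_{n-r}$ of codimension at most $s-b$ and a $2$-code that is full in $Y'$.
\end{lemma}

\begin{proof}
We have $\dim W=en^2-s+b$. By Lemma~\ref{lem:full}(ii), the set $\tilde A=\{(M,Q)\in W(k):M\in A\}$ is full in $W$. Consider the morphism
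\[
\Phi(M,Q)=(Q,MQ)
\]
on $W$, and let $S$ be the closure of its image. Since $k$ has characteristic zero, we may replace $W$ by a non-empty open subset on which $\Phi$ is a smooth morphism to the smooth locus of $S$. The set $\tilde A$ remains full. We claim that
\begin{equation}\label{eq:dimS}
\dim S\le e(2nr-r^2).
\end{equation}

It suffices to bound the rank of $d\Phi$ at a rational point $(M,Q)$ of $W$. For $g\in\mathrm{GL}_n(K)$, the substitution $(M,Q)\mapsto(g^{-1}M(g^{-1})^*,\,g^*Qg)$ preserves ranks and the form $\langle\cdot,\cdot\rangle$, and it conjugates $MQ$. So we may assume that
\[
Q=\begin{pmatrix}Q_0&0\\0&0\end{pmatrix}
\]
with $Q_0$ invertible of order $r$. Let $\mathcal U$ be the space of Hermitian matrices whose lower right block is zero. Let $\mathcal B$ be the space of those that are zero outside this block. Then $\Her_n=\mathcal U\oplus\mathcal B$ is an orthogonal decomposition, and
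\[
\dim\mathcal U=e(2nr-r^2),\qquad \mathcal B=\{B\in\Her_n:BQ=0\}.
\]

Let $(\dot M,\dot Q)$ be a tangent vector to $W$ at $(M,Q)$. The minors of order $r+1$ of $Q+\epsilon\dot Q$ vanish modulo $\epsilon^2$, and so $\dot Q\in\mathcal U$. Write $\dot M^{\mathcal U}$ for the component of $\dot M$ in $\mathcal U$. Let $L\subseteq\mathcal U\oplus\mathcal U$ be the image of the tangent space under $(\dot M,\dot Q)\mapsto(\dot M^{\mathcal U},\dot Q)$.

The $1$-form $\langle Q,dM\rangle$ vanishes identically on $W$, because it is a linear combination of the forms $dP_l$, and the $P_l$ vanish on $Y$. Its exterior derivative vanishes as well. Hence any two tangent vectors satisfy
\[
0=\langle\dot Q_1,\dot M_2\rangle-\langle\dot Q_2,\dot M_1\rangle
=\langle\dot Q_1,\dot M_2^{\mathcal U}\rangle-\langle\dot Q_2,\dot M_1^{\mathcal U}\rangle.
\]
The last expression is a non-degenerate alternating form on $\mathcal U\oplus\mathcal U$, and $L$ is totally isotropic for it. Therefore $\dim L\le\dim\mathcal U$. Finally,
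\[
d\Phi(\dot M,\dot Q)=(\dot Q,\ \dot M^{\mathcal U}Q+M\dot Q)
\]
factors through $L$. This proves \eqref{eq:dimS}.

Every non-empty fibre of $\Phi$ has dimension $\dim W-\dim S$, and $|S(k)|=O(q_0^{\dim S})$. By the pigeonhole principle, there is a fibre $Y'$ over a point of $S(k)$ such that $\tilde A\cap Y'(k)$ is full in $Y'$. Let $(M_0,Q)$ be a rational point of $Y'$. The map $(M,Q)\mapsto M-M_0$ embeds $Y'$ in $\{B\in\Her_n:BQ=0\}$, and this space is isomorphic to $\Her_{n-r}$ by a $k$-linear map that preserves ranks. Under this embedding $\tilde A\cap Y'(k)$ becomes a $2$-code. By \eqref{eq:dimS}, the codimension of $Y'$ in $\Her_{n-r}$ is at most
\[
e(n-r)^2-(en^2-s+b)+e(2nr-r^2)=s-b.\qedhere
\]
\end{proof}

In the following theorem we combine the two cases.

\begin{theorem}\label{thm:codim}
Let $n\ge0$, and let $Y\subseteq\Her_n$ be a variety of codimension $s$ in which some $2$-code is full. Then:
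\begin{itemize}
\item[(a)] $s\ge 2en/3$, with strict inequality if $n\ge1$;
\item[(b)] if $e=1$, then $s\ge\min\{n,5\}$.
\end{itemize}
\end{theorem}

\begin{proof}
We use induction on $n$. The case $n=0$ is trivial, so let $n\ge1$, and let $A$ be a $2$-code that is full in $Y$. By Lemma~\ref{lem:full}(i), we may assume that $Y$ is smooth, geometrically irreducible and of the form \eqref{eq:local}. We may also replace $Y$ by any non-empty open subset.

By generic smoothness and Noetherian induction, after shrinking $Y$ we can partition each $\mathcal N_r$ into finitely many irreducible varieties that are smooth over $Y$. We call them strata. For a stratum $W\subseteq\mathcal N_r$ we write $r(W)=r$, and we let $b(W)$ be its relative dimension over $Y$.

(a) Call a stratum \emph{heavy} if $b(W)>2e\,r(W)/3$. Suppose that $M\in A$ is not the image of a rational point of any heavy stratum. By Theorem~\ref{thm:LW}, for each $r\ge1$ the space $N_M$ then contains $O(q_0^{2er/3})=O(q^{2r/3})$ matrices of rank $r$. Lemma~\ref{lem:zero}(a) applies in almost all of the finite fields, so $M$ is regular.

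Thus $A$ is a finite union of internal sets: the set of its regular points, and its intersections with the images of the sets $W(k)$ with $W$ heavy. One of these is full in $Y$. By Lemma~\ref{lem:regular} it is not the first. So Lemma~\ref{lem:short} applies to a heavy stratum, with parameters $r$ and $b$, say. By the induction hypothesis,
\[
s\ge b+\frac{2e(n-r)}3>\frac{2en}3.
\]

(b) We may assume that $s\le4$. This time call a stratum heavy if $b(W)\ge r(W)$, and repeat the argument with Lemma~\ref{lem:zero}(b). For some $r\ge1$ we obtain
\[
s\ge r+\min\{n-r,5\}\ge\min\{n,5\}.\qedhere
\]
\end{proof}

We can now return to finite fields.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose on the contrary that no such constants exist for some $n,e,\Delta$. Then for each $i\ge1$ there are a prime power $q_i=q_{0,i}^e$ of characteristic at least $i$, an algebraic set $Y_i=\varphi_i(X_i)$ of complexity at most $\Delta$, and a $(2t+2)$-code $A_i\subseteq Y_i$, such that
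\begin{equation}\label{eq:contrary}
|A_i|>q_i^{-1/i}|Y_i|,\qquad |A_i|>i\,q_i^{m^2-\sigma(m,e)}.
\end{equation}
We take the ultraproduct of Section~\ref{sec:2} along this sequence. The value of $t$, and hence of $m=n-t$, is the same for almost all $i$. As the complexity is bounded, the ultraproduct of the sets $Y_i$ is $Y=\varphi(X(k))$, for a variety $X$ and a morphism $\varphi\colon X\to\Her_n$. Let $A\subseteq Y$ be the ultraproduct of the sets $A_i$. Let $\overline Y$ be the Zariski closure of $Y$, and put $w=\dim\overline Y$.

We first check that $|Y|$ has order of magnitude $q_0^w$. The upper bound is Theorem~\ref{thm:LW}. For the lower bound, choose an irreducible component $X'$ of the Zariski closure of $X(k)$ whose image has dimension $w$. Rational points are dense in $X'$, so it is geometrically irreducible. On a non-empty open subset of $X'$, the fibres of $\varphi$ have dimension $\dim X'-w$. This subset has at least $q_0^{\dim X'}/2$ rational points, and each fibre has $O(q_0^{\dim X'-w})$ of them. The lower bound follows.

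The two inequalities in \eqref{eq:contrary} now give
\begin{equation}\label{eq:w}
\delta(A)=w,\qquad w>e\bigl(m^2-\sigma(m,e)\bigr).
\end{equation}
Let $\pi\colon\Her_n\to\Her_m$ delete the last $t$ rows and columns. This lowers the rank of a matrix by at most $2t$. Hence $\pi$ is injective on $A$, and $\pi(A)$ is a $2$-code with $\delta(\pi(A))=w$. It lies in the closure of $\pi(\overline Y)$, which has dimension at most $w$. So this closure has dimension exactly $w$, and $\pi(A)$ is full in it. Its codimension is the integer $em^2-w$, and Theorem~\ref{thm:codim} gives $em^2-w\ge e\,\sigma(m,e)$. This contradicts \eqref{eq:w}.
\end{proof}

\section{Packing density}\label{sec:4}

We now express Theorem~\ref{thm:main} in terms of the packing density. The column space of a Hermitian matrix of rank at most $t$ lies in a $t$-dimensional subspace of $\F_{q^2}^n$. There are at most $4q^{2t(n-t)}$ such subspaces, and each contains the column spaces of exactly $q^{t^2}$ Hermitian matrices. Hence $B_t\le4q^{t(2n-t)}$, and a code of minimum distance $2t+2$ satisfies
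\begin{equation}\label{eq:density}
\D(\C)\le\frac{4\,|\C|}{q^{(n-t)^2}}.
\end{equation}

\begin{proposition}\label{prop:density}
Fix $n,e,\Delta$, and let $p_0,C,c$ be as in Theorem~\ref{thm:main}. Let $q=q_0^e$ be a power of a prime $p\ge p_0$, and let $\C\subseteq\Her_n(q^2)$ have minimum distance $2t+2$. Suppose that $\C$ lies in an algebraic set $Y$ of complexity at most $\Delta$ over $\F_{q_0}$ with $|\C|>q^{-c}|Y|$, as is the case when $\C=Y$. Then
\[
\D(\C)\le4C\,q^{-\sigma(n-t,e)}<4C\,q^{-2(n-t)/3}.
\]
\end{proposition}

\begin{proof}
The first term of the maximum in Theorem~\ref{thm:main} is smaller than $|\C|$, so $|\C|$ is bounded by the second. Apply \eqref{eq:density}.
\end{proof}

For these codes, the proposition improves the bound $O(q^{-t^2-1})$ from Theorem~\ref{thm:schmidt} by a power of $q$ whenever $2(n-t)\ge3(t^2+1)$. For $d=2$ this covers every $n\ge2$. For each fixed $d$, the power gained grows linearly with $n$.

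Linear growth is the most one can expect. Linear codes attaining \eqref{eq:singleton} exist for $d=2$, and for every even $d$ when $n$ is odd \cite[Section 4]{Sch}. By \cite[Proposition 4.2]{Mus}, their packing density is at least $q^{-n-t^2-t}$. So the coefficient $2/3$ cannot be replaced by a number larger than $1$. For small $n$ we get the exact exponent.

\begin{proposition}\label{prop:small}
Let $2\le n\le5$, fix $\Delta$, and let $p_0,C,c$ be as in Theorem~\ref{thm:main} with $e=1$. Let $q$ be a power of a prime $p\ge p_0$, and let $Y\subseteq\Her_n(q^2)$ be algebraic of complexity at most $\Delta$ over $\F_q$. Then every $2$-code $\C\subseteq Y$ with $|\C|>q^{-c}|Y|$ satisfies
\[
|\C|\le C\,q^{n(n-1)}.
\]
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} with $t=0$ and $\sigma(n,1)=n$.
\end{proof}

The exponent is attained by the matrices with zero diagonal. A $2$-code of size $N$ in $\Her_2(q^2)$ corresponds to a partial spread of the Hermitian polar space $H(3,q^2)$ with $N+1$ lines \cite[Lemma 1]{GLSV}. So, in large characteristic, the partial spreads that come from algebraic codes of bounded complexity over $\F_q$ have $O(q^2)$ lines. The general bound of \cite{DKMS} is $(q^3+q+2)/2$.

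\section{Conclusion}\label{sec:5}

For linear Hermitian codes of even minimum distance, the packing density is at most a power of $q^{-1}$ whose exponent grows linearly with $n$. We have shown that, in large characteristic, this remains true for all algebraic codes of bounded complexity. It also holds for all codes that are dense enough in an algebraic set of bounded complexity. In that setting, a code with packing density much larger than $q^{-2(n-t)/3}$ must be polynomially sparse in every such set that contains it.

We have not determined the largest size of an arbitrary code of even distance, and our results say nothing when $q$ is fixed and $n$ grows. Two narrower questions also remain. The first is whether $2/3$ can be replaced by $1$. The loss occurs only in Lemma~\ref{lem:zero}: if part (b) of that lemma holds without the assumption $\dim N\le4$, then our proof gives Proposition~\ref{prop:small} for every $n$. The second is what happens in small characteristic, where the map $\Phi$ of Lemma~\ref{lem:short} may be inseparable.

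\end{document}
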